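\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{prob}[theo]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}

\title{Estimating the cardinality of large data sets\\ with few writes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A one-pass algorithm that estimates the number of distinct words in a sequence leaves its memory unchanged on most words. We ask how many words must modify the memory if the relative standard error is to stay below $\eps$ up to cardinality $n$. We answer in two steps.

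First, we prove that the Fisher information of any mergeable algorithm, integrated over the logarithm of the cardinality, is at most $\pi^2/6$ times its mean number of writes. Among algorithms with finite memory, equality holds exactly for bitmaps.

Second, we deduce that the least mean number of writes of a mergeable algorithm is asymptotic to $\frac{6}{\pi^2}\eps^{-2}\ln(\eps^2n)$. The constant is $1$ for \textsc{MinCount}, and the optimal constant is $1/2$ if the memory may depend on the order of the words.
\end{abstract}

\section{Introduction}

Let $y_1,y_2,\dots$ be a finite sequence of words, $\theta$ of which are distinct. Let $h$ be an ideal hash function, which sends distinct words to independent uniform variables in $[0,1]$. We consider all the procedures of the following form.
\begin{quote}
\textbf{Algorithm.}\\
\texttt{Set }$z=z_0$\\
\texttt{For each word }$y_j$\\
\hspace*{5mm}\texttt{If }$\tau(z,h(y_j))\neq z$\texttt{, replace }$z$\texttt{ with }$\tau(z,h(y_j))$\\
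\texttt{Return }$\xi(z)$
\end{quote}
The state $z$ lies in an arbitrary standard Borel space, and $\tau,\xi$ are measurable. Each replacement is called a \emph{write}, however many bits it changes. We denote by $W(n)$ the mean number of writes on $n$ distinct words, each read once.

\begin{defi}
An algorithm is \emph{mergeable} if its state depends only on the set $\eta$ of hashed values read so far. This state is then denoted $Z(\eta)$. An algorithm is \emph{$(\eps,n)$-accurate} if $\E[(\xi-\theta)^2]\le\eps^2\theta^2$ for every sequence with $\theta\le n$ distinct words.
\end{defi}

Giroire's \textsc{MinCount} \cite{Gi} is mergeable. It splits $[0,1]$ into $m$ intervals and keeps the $k$ smallest values in each. Chassaing and Gerin \cite{CG} showed that, for large $\theta$, its Fisher information is $km/\theta^2$ and its best unbiased estimator has variance $\theta^2/(km-2)$. They read $km$ as an amount of memory, setting aside the precision of the stored numbers.

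The product $km$ has another meaning, in which precision plays no part. The $i$-th value falling in an interval causes a write with probability $\min(1,k/i)$, so that $W(n)\sim km\ln n$. Thus \textsc{MinCount} has information $km$ about $\ln\theta$, and makes $km$ writes per unit of $\ln\theta$. One may wonder whether this rate of exchange can be improved, and how far.

\begin{prob}\label{Prob}
What is the infimum $W_{\rm mer}(\eps,n)$ of $W(n)$ over all mergeable $(\eps,n)$-accurate algorithms? How does it compare with the infimum $W_{\rm all}(\eps,n)$ over all $(\eps,n)$-accurate algorithms?
\end{prob}

\subsection{Counting bits}

Earlier lower bounds compare accuracy with the size of the memory. The order of magnitude is known \cite{IW,KNW}. Sharp constants were obtained by Pettie and Wang \cite{PW} for entropy against Fisher information, and by Pettie, Wang and Yin \cite{PWY} for entropy against the probability of a write. Jiang, Wang and Yao \cite{JWY} solved both problems for a memory of fixed size.

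The lower bounds in \cite{PW,PWY,JWY} that give these constants concern \emph{linearizable} algorithms. In this subclass of mergeable algorithms, the state can be revealed cell by cell in a fixed order, and both the information and the probability of a write split into sums over cells.

The number of writes was proposed as a cost measure by Jayaram, Woodruff and Zhou \cite{JWZ}, since writing is expensive in non-volatile or replicated memories. They obtained nearly tight orders of magnitude for frequency moments $F_p$, $p\ge1$, and for heavy hitters. To our knowledge, Problem \ref{Prob} has not been considered.

\subsection{Counting writes}

Two known algorithms use their writes better than \textsc{MinCount}.
\begin{enumerate}
\item A \emph{bitmap} records which of some fixed disjoint cells of $[0,1]$ have been hit, as in the algorithm of Flajolet and Martin \cite{FM}. Each cell is written once, and its information has integral $\zeta(2)=\pi^2/6$ on the logarithmic scale \cite{PW}.
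\item The \emph{martingale estimator} of Cohen \cite{Co} and Ting \cite{Ti} halves the variance of \textsc{MinCount} with no additional write. It uses a counter that depends on the order of the words.
\end{enumerate}
We show that each is optimal in its class. As $\eps\to0$ and $\eps^2n\to\infty$,
\[
W_{\rm mer}(\eps,n)\sim\frac{6}{\pi^2}\,\frac{\ln(\eps^2n)}{\eps^2},
\qquad
W_{\rm all}(\eps,n)\sim\frac12\,\frac{\ln(\eps^2n)}{\eps^2}.
\]
\begin{quote}\it
Even with unlimited memory, mergeability multiplies the necessary number of writes by $12/\pi^2\approx1.216$.
\end{quote}

\begin{rem}
The main new point is the lower bound on $W_{\rm mer}$. The two upper bounds adapt known algorithms, and the constant $1/2$ is close in spirit to the optimality of the martingale estimator among unbiased estimators \cite{PWY}. For linearizable algorithms, inequality \eqref{Eq:Total} below could be derived from the sums over cells (see \cite[Eq.~(4)]{JWY}). These sums are not available for a general mergeable algorithm.
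\end{rem}

\noindent{\bf Structure of the paper.} In Section \ref{Sec:Poisson} the number of words is Poisson distributed. We bound the information by the number of writes, through an inequality on hereditary families whose proof is postponed to Section \ref{Sec:Proof}. In Section \ref{Sec:Real} we return to a fixed number of words and solve Problem \ref{Prob}.

\section{The best rate of exchange in the Poisson model}\label{Sec:Poisson}

\subsection{The Poisson model}

Let $E$ be a bounded interval and $\mu$ a positive multiple of Lebesgue measure on $E$. Unless otherwise stated, $E=[0,1]$ and $\mu(E)=1$. Let $\Pi$ be a Poisson process on $E\times(0,\infty)$ with intensity $dz=\mu(dx)\,dt$. A point $(x,t)$ stands for a new hashed value $x$ read at time $t$. Let $\eta_{s,t}$ be the set of values read during $(s,t]$, and set
\[
\eta_t=\eta_{0,t},\qquad N_t=|\eta_t|,\qquad E_t=E\times(0,t].
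\]
Let $Z_t$ be the state at time $t$. The Fisher information of $Z_\lambda$ about $\ln\lambda$ is
\begin{equation}\label{Eq:Fisher}
I(\lambda)=\Var\bigl(\E[N_\lambda\mid Z_\lambda]\bigr)
=\sup_f\frac{\Cov(f(Z_\lambda),N_\lambda)^2}{\Var(f(Z_\lambda))},
\end{equation}
where $f$ runs over bounded functions and $0/0=0$. Set
\[
G(\lambda)=\frac{\lambda}{e^\lambda-1},\qquad\text{so that}\qquad\int_0^\infty G(\lambda)\,d\lambda=\zeta(2).
\]
For a bitmap with cells of lengths $w_i$, we have $I(\lambda)=\sum_i\lambda w_i\,G(\lambda w_i)$.

We recall two facts on Poisson processes. Fix $\lambda$. For a bounded function $F$ of $\Pi\cap E_\lambda$, set $D_zF=F(\Pi\cup\{z\})-F(\Pi)$, and define the symmetric kernels
\[
\widehat F_0=\E[F],\qquad \widehat F_r(z_1,\dots,z_r)=\E[D_{z_1}\cdots D_{z_r}F].
\]

\begin{prop}[see \cite{LP}, Chapters 4, 18 and 19]
For bounded $F,F'$, with scalar products taken in $L^2(E_\lambda^r)$,
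\begin{equation}\label{Eq:Fock}
\E[FF']=\sum_{r\ge0}\frac1{r!}\langle\widehat F_r,\widehat{F'}_r\rangle .
\end{equation}
If $\E_a$ denotes expectation when the intensity is multiplied by $a$, then
\begin{equation}\label{Eq:Russo}
\frac{d}{da}\E_a[F]\Big|_{a=1}=\Cov(F,N_\lambda)=\int_{E_\lambda}\E[D_zF]\,dz .
\end{equation}
\end{prop}

We use the standard pair of dual norms
\[
\|F\|_-^2=\sum_{r\ge0}\frac{\|\widehat F_r\|^2}{(r+1)!},
\qquad
\|F\|_+^2=\sum_{r\ge0}\frac{(r+1)\|\widehat F_r\|^2}{r!}.
\]
By \eqref{Eq:Fock}, $|\E[FF']|\le\|F\|_-\|F'\|_+$, and
\begin{equation}\label{Eq:Norms}
\Var(F)=\int_{E_\lambda}\|D_zF\|_-^2\,dz,
\qquad
\|F\|_+^2=\E[F^2]+\int_{E_\lambda}\E[(D_zF)^2]\,dz .
\end{equation}

A measurable family $A$ of finite subsets of $E$ is \emph{hereditary} if it contains all the subsets of its members. Its \emph{exit time} is $T=\inf\{t\ge0:\eta_t\notin A\}$.

\begin{prop}\label{Prop:Key}
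Let $A$ be a nonempty hereditary family with $\E[T]<\infty$. There is a function $C_A\geq 0$ with the following properties.
\begin{enumerate}
\item For every $\lambda>0$ and every bounded function $u$ of $\eta_\lambda$ that vanishes when $\eta_\lambda\notin A$,
\[
\E[u]^2\le C_A(\lambda)\,\|u\|_-^2 .
\]
\item We have $\int_0^\infty C_A(\lambda)\,d\lambda\le\zeta(2)\,\E[T]$, and the inequality is strict unless $T$ is exponential. If $T$ is exponential with rate $w$, then $C_A(\lambda)=G(\lambda w)$.
\end{enumerate}
\end{prop}

The function $C_A$ is given by an explicit formula in the law of $T$, so it depends measurably on any parameter of $A$. For the empty family we set $C_A=0$.

\subsection{Fisher information against writes}

\begin{theo}\label{Th:Info}
For every mergeable algorithm,
\begin{equation}\label{Eq:Total}
\int_0^\infty I(\lambda)\,\frac{d\lambda}{\lambda}\le\frac{\pi^2}{6}\,W(\infty),
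\end{equation}
and for every integer $n\ge1$,
\begin{equation}\label{Eq:Local}
\int_0^\infty e^{-\lambda/n}I(\lambda)\,\frac{d\lambda}{\lambda}\le\frac{\pi^2}{6}\,W(n).
\end{equation}
\end{theo}

\begin{proof}
For $x\in E$, let $A_x$ be the family of sets after which $x$ causes a write:
\[
A_x=\{\eta: Z(\eta\cup\{x\})\ne Z(\eta)\}.
\]
If $Z(\eta\cup\{x\})=Z(\eta)$ and $\eta\subset\eta'$, reading $\eta'$ from this state gives $Z(\eta'\cup\{x\})=Z(\eta')$. Hence $A_x$ is hereditary. Let $T_x$ be its exit time.

Let $F=f(Z_\lambda)$ be bounded. For $z=(x,t)\in E_\lambda$, the variable $D_zF$ is a function of $\eta_\lambda$ that vanishes outside $A_x$. By \eqref{Eq:Russo}, Proposition \ref{Prop:Key} and \eqref{Eq:Norms},
\[
\Cov(F,N_\lambda)^2\le\Bigl(\int_{E_\lambda}\sqrt{C_{A_x}(\lambda)}\,\|D_zF\|_-\,dz\Bigr)^2
\le\Var(F)\,\lambda\int_EC_{A_x}(\lambda)\,dx .
\]
Here we assumed that $\E[T_x]<\infty$ for almost every $x$; otherwise the second inequality below is trivial. We obtain
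\begin{equation}\label{Eq:Cap}
I(\lambda)\le\lambda\int_EC_{A_x}(\lambda)\,dx,
\qquad
\int_0^\infty I(\lambda)\,\frac{d\lambda}\lambda\le\zeta(2)\int_E\E[T_x]\,dx .
\end{equation}
Let $p_i=W(i+1)-W(i)$ be the probability that the $(i+1)$-th distinct word causes a write. By heredity, $(p_i)$ is nonincreasing. Moreover
\[
\int_0^1\P(T_x>t)\,dx=\sum_{i\ge0}p_i\,e^{-t}\frac{t^i}{i!}.
\]
Integrating in $t$ gives $\int_0^1\E[T_x]\,dx=W(\infty)$, which proves \eqref{Eq:Total}.

For \eqref{Eq:Local}, take $E=[0,1+1/n]$, and let every value above $1$ send the memory to a new absorbing state. The new algorithm is mergeable. The centered conditional mean of its number of points is a sum of two orthogonal terms, one for $[0,1]$ and one for the added interval. Its information is therefore
\[
e^{-\lambda/n}I(\lambda)+(\lambda/n)\,G(\lambda/n).
\]
The second term contributes $\zeta(2)$ to the integral in \eqref{Eq:Cap}. For the new algorithm,
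\[
\int_E\E[T_x]\,dx=1+\sum_{i\ge0}p_i\Bigl(\frac n{n+1}\Bigr)^{i+1}\le1+W(n),
\]
because the weights of the nonincreasing sequence $(p_i)$ are at most $1$ and add up to $n$. Subtracting $\zeta(2)$ from both sides of \eqref{Eq:Cap} gives \eqref{Eq:Local}.
\end{proof}

Dividing \eqref{Eq:Local} by $\ln n$, we get:

\begin{coro}\label{Cor}
If a mergeable algorithm satisfies $I(\lambda)\to I_\infty$ and $np_n\to\kappa$, then $I_\infty\le\frac{\pi^2}6\kappa$.
\end{coro}

Suppose that such an algorithm is used with stochastic averaging over $m$ intervals, with $m$ large. Under the regularity assumptions of \cite[Th.~3]{PWY}, its martingale estimator has asymptotic relative variance $1/(2\kappa m)$. The Cram\'er--Rao bound for unbiased estimators based on the final state is $1/(I_\infty m)$. By Corollary \ref{Cor}, the first quantity is always at most $\pi^2/12\approx0.82$ times the second.

\subsection{Proof of Proposition \ref{Prop:Key}}\label{Sec:Proof}

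We build two functions $C_1,C_2$ that satisfy the first assertion and equal $G$ when $T$ is standard exponential. We then mix them in such a way that any departure from the exponential law is a loss.

\paragraph{Normalization.}
Set $H(t)=\P(T>t)=\P(\eta_t\in A)$. Conditioning on $N_t$ shows that $H$ is smooth and positive. It decreases from $1$ to $0$. We claim that
\begin{equation}\label{Eq:IFRA}
H(\rho t)\ge H(t)^\rho,\qquad0\le\rho\le1 .
\end{equation}
For finite monotone systems, this is the ageing property of Birnbaum, Esary and Marshall \cite{BEM}. We derive it from Finner's inequality \cite{Fi}: if events $B_i$ are determined by independent variables, and each variable is used by at most $p$ events, then $\P(\bigcap B_i)\le\prod\P(B_i)^{1/p}$.

Cut $(0,t]$ into $q$ equal intervals and let $1\le p\le q$. Let $B_i$ be the event that the values read in the intervals $i,\dots,i+p-1$ (mod $q$) form a member of $A$. By heredity, $H(t)\le\P(\bigcap B_i)\le H(pt/q)^{q/p}$, and \eqref{Eq:IFRA} follows by continuity.

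The statement is invariant under a change of the unit of time, which multiplies $\mu$ by a constant. We may thus assume that $H(L)=e^{-L}$, where $L=5/2$. By \eqref{Eq:IFRA}, the function $\Delta(t)=H(t)-e^{-t}$ satisfies
\begin{equation}\label{Eq:Sign}
\Delta\ge0\ \text{ on }[0,L],\qquad -e^{-t}\le\Delta\le0\ \text{ on }[L,\infty).
\end{equation}

\paragraph{The first bound.}
For $t\le\lambda$, we have $u=u\one_{T>t}$. The kernels of $\one_{T>t}$ vanish outside $E_t^r$, and those of $u$ do not depend on the time coordinates. By \eqref{Eq:Fock} and the Cauchy--Schwarz inequality,
\[
|\E[u]|\le\sqrt{H(t)Q(t)},\qquad Q(t)=\sum_{r\ge0}\Bigl(\frac t\lambda\Bigr)^r\frac{\|\widehat u_r\|^2}{r!}.
\]
Note that $\int_0^\lambda Q=\lambda\|u\|_-^2$. Multiply by $e^t$, integrate over $[0,\lambda]$ and apply Cauchy--Schwarz again. The first assertion follows with
\[
C_1(\lambda)=\frac{\lambda}{(e^\lambda-1)^2}\int_0^\lambda e^{2t}H(t)\,dt .
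\]
If $\Delta=0$, then $C_1=G$.

\paragraph{The second bound.}
Let $\nu$ be the largest number of disjoint intervals $(s,t]\subset(0,\lambda]$ such that $\eta_{s,t}\notin A$. Adding a point to $\Pi$ increases $\nu$ by $0$ or $1$. Choosing the intervals greedily from the left is optimal. By the strong Markov property, $\nu$ is thus the number of renewals up to time $\lambda$ of a renewal process whose steps are distributed as $T$.

Set $H_j(\lambda)=\P(\nu\le j)$. This is the probability that a sum of $j+1$ independent copies of $T$ exceeds $\lambda$. Multiplying the intensity by $a$ changes it into $H_j(a\lambda)$. So \eqref{Eq:Russo}, applied to $\one_{\nu\le j}$, gives
\[
\int_{E_\lambda}\P(\nu=j,\ D_z\nu=1)\,dz=-\lambda H_j'(\lambda).
\]
Define
\[
\psi_j(\lambda)=G(\lambda)\int_0^1\sigma^je^{\lambda(1-\sigma)}d\sigma,
\qquad d_j=\psi_j-\psi_{j+1}>0,\qquad v=\psi_\nu(\lambda).
\]
Since $\psi_0=1$, we have $v=1$ when $\eta_\lambda\in A$, and so $|\E[u]|=|\E[uv]|\le\|u\|_-\|v\|_+$. By \eqref{Eq:Norms}, the first assertion also holds with
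\[
C_2(\lambda)=\|v\|_+^2=\sum_{j\ge0}\Bigl[(\psi_j^2-\psi_{j+1}^2)H_j-\lambda d_j^2H_j'\Bigr](\lambda).
\]
All the terms are nonnegative. If $\Delta=0$, then $\nu$ is Poisson with mean $\lambda$, and $-H_j'=\P(\nu=j)$. In that case the substitution $\rho=1-\sigma$ gives
\[
C_2=\E[\psi_\nu^2+\lambda d_\nu^2]
=G^2\int_0^1\!\!\int_0^1(1+\lambda\rho\rho')e^{\lambda\rho\rho'}d\rho\,d\rho'
=G^2\int_0^1e^{\lambda\rho'}d\rho'=G .
\]

We shall need some estimates on the coefficients. A direct computation and the partial fraction expansion of $1/(e^t-1)$ give
\[
d_0(t)=1-\frac1t+\frac1{e^t-1}=\frac12+\sum_{i\ge1}\frac{2t}{t^2+4\pi^2i^2},
\qquad
d_1(t)=\frac{2d_0(t)-1}{t}=\sum_{i\ge1}\frac4{t^2+4\pi^2i^2}.
\]
Since $L^2/(4\pi^2)<1/6$, it follows that
\begin{equation}\label{Eq:d0}
d_0'\le\frac1{12}\ \text{ and }\ d_0\le\frac12+\frac t{12}\ \text{ on }[0,\infty),
\qquad d_0\ge\frac12+\frac t{14}\ \text{ on }[0,L].
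\end{equation}
For $j\ge1$, the ratios $\psi_j/\psi_1$ and $d_j/d_1$ are means of $\sigma^{j-1}$ under densities proportional to $\sigma e^{-t\sigma}$ and $\sigma(1-\sigma)e^{-t\sigma}$. Their derivatives in $t$ are $-\Cov(\sigma^{j-1},\sigma)\le0$. Also, $d_1$ decreases and $\psi_1=1-d_0$. Comparing with $t=0$, we obtain for $j\ge1$ and $t\in[0,L]$
\begin{equation}\label{Eq:dj}
d_j'\le0,\qquad d_j\le\frac1{(j+1)(j+2)},\qquad\psi_j\le\frac{2\psi_1}{j+1}\le\frac{1-t/7}{j+1}.
\end{equation}

\paragraph{The mixture.}
Set $\alpha(t)=(1-t/L)_+$ and
\[
C_A=(1-\alpha)C_1+\alpha C_2 .
\]
The first assertion holds, and $C_A=G$ when $T$ is exponential, that is, when $\Delta=0$. It remains to bound $\int C_A$. By Fubini's theorem,
\begin{equation}\label{Eq:Part1}
\int_0^\infty(1-\alpha)(C_1-G)=\int_0^\infty\Delta\,\omega,
\qquad
\omega(t)=e^{2t}\int_t^\infty\frac{(1-\alpha(\lambda))\,\lambda}{(e^\lambda-1)^2}\,d\lambda .
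\end{equation}
Let $\Gamma_j$ be a sum of $j$ independent standard exponential variables, and set $\Delta_j(t)=H_j(t)-\P(\Gamma_{j+1}>t)$, so that $\Delta_0=\Delta$. We integrate the series for $C_2$ and for $G$ term by term, and then by parts. The boundary terms vanish, and
\begin{equation}\label{Eq:Part2}
\int_0^\infty\alpha(C_2-G)=\sum_{j\ge0}\int_0^L\Delta_jb_j,
\qquad
b_j=2\alpha d_j(\psi_j+td_j')-\frac tL\,d_j^2 .
\end{equation}

Let $j\ge1$, and set $\beta(t)=\alpha(t)(1-t/7)$. By \eqref{Eq:dj},
\[
b_j\le\frac{2\beta}{(j+1)^2(j+2)}\qquad\text{on }[0,L].
\]
Extend $\Delta$ by $0$ to negative arguments. Replacing the copies of $T$ by exponential variables one at a time, we get
\[
\Delta_j(t)=\sum_{i=0}^j\E[\Delta(t-U_i)],
\]
where $U_i$ is a sum of $i$ copies of $T$ and $j-i$ standard exponential variables, all independent. In particular $\Delta_j\ge0$ on $[0,L]$.

The function $\beta$ is nonincreasing, vanishes beyond $L$, and satisfies $\beta(t+s)\le\alpha(t)\beta(s)$. By \eqref{Eq:Sign}, $\min(T,L)$ stochastically dominates $\min(\Gamma_1,L)$, so that $\E[\beta(U_i)]\le\E[\beta(\Gamma_j)]$. Hence
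\[
\int_0^L\Delta_j\beta=\sum_{i=0}^j\int_0^L\Delta(t)\,\E[\beta(t+U_i)]\,dt\le(j+1)\,\E[\beta(\Gamma_j)]\int_0^L\Delta\,\alpha .
\]
Summing over $j\geq 1$ gives $\sum_{j\ge1}\int_0^L\Delta_jb_j\le J\int_0^L\Delta\,\alpha$, where
\begin{align*}
J=\sum_{j\ge1}\frac{2\,\E[\beta(\Gamma_j)]}{(j+1)(j+2)}
&=\int_0^L\beta(s)\int_0^12\sigma(1-\sigma)e^{-(1-\sigma)s}\,d\sigma\,ds\\
&\le\int_0^{5/2}\Bigl(1-\frac{2s}5\Bigr)\Bigl(1-\frac s7\Bigr)\Bigl(\frac13-\frac s6+\frac{s^2}{20}\Bigr)ds
=\frac{635}{2304}<0.28 .
\end{align*}
We used $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Now set
\[
\Omega=b_0+0.28\,\alpha+\omega\ \text{ on }[0,L],\qquad\Omega=\omega\ \text{ on }(L,\infty).
\]
Since $\int G=\zeta(2)$ and $\E[T]=1+\int\Delta$, equations \eqref{Eq:Part1} and \eqref{Eq:Part2} give
\[
\int_0^\infty C_A-\zeta(2)\,\E[T]\le\int_0^\infty\Delta(t)\bigl(\Omega(t)-\zeta(2)\bigr)\,dt .
\]
Recall that $1.64<\zeta(2)<1.65$. By \eqref{Eq:Sign}, the second assertion, with its strictness, will follow once we show that $\Omega\ge1.65$ on $(L,\infty)$ and $\Omega\le1.64$ on $[0,L]$.

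\paragraph{The two estimates on $\Omega$.}
For $t\ge L$, the bound $(1-e^{-\lambda})^{-2}\ge1+2e^{-\lambda}$ yields
\[
\omega(t)\ge\frac t2+\frac14+e^{-t}\Bigl(\frac{2t}3+\frac29\Bigr).
\]
The right-hand side is increasing, and at $t=L$ it equals $\frac32+\frac{17}9e^{-5/2}>1.65$.

For $t\le L$, set $y=t/L\in[0,1]$. We have $1-\alpha(\lambda)=\frac25\lambda-\frac25(\lambda-L)_+$, and by \eqref{Eq:d0},
\[
\frac{\lambda}{1-e^{-\lambda}}=1+\lambda d_0(\lambda)\le1+\frac\lambda2+\frac{\lambda^2}{12}.
\]
Therefore
\begin{align*}
\omega(t)&\le\frac25\int_t^\infty e^{2(t-\lambda)}\Bigl(1+\frac\lambda2+\frac{\lambda^2}{12}\Bigr)^2d\lambda
-\frac25\int_L^\infty e^{2(t-\lambda)}(\lambda-L)\lambda\,d\lambda\\
&=\frac25\Bigl(\frac{57}{64}+\frac{25t}{32}+\frac{9t^2}{32}+\frac{7t^3}{144}+\frac{t^4}{288}\Bigr)-\frac7{20}e^{5(y-1)}\\
&\le\frac{57}{160}+\frac{25}{32}y+\frac{45}{64}y^2+\frac{175}{576}y^3+\frac{125}{2304}y^4-\frac7{20}y^5,
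\end{align*}
where the last step uses $e^{y-1}\ge y$. By \eqref{Eq:d0} again,
\begin{align*}
b_0(t)&\le(1-y)\Bigl(1+\frac t6\Bigr)\Bigl(1+\frac t{12}\Bigr)-y\Bigl(\frac14+\frac t{14}\Bigr)\\
&=1-\frac58y-\Bigl(\frac{155}{288}+\frac5{28}\Bigr)y^2-\frac{25}{288}y^3 .
\end{align*}
Add these two bounds and $0.28(1-y)$, and round each coefficient upwards:
\[
\Omega(t)\le1.64-y\,(0.12-0.28y^2+0.35y^4).
\]
The bracket is positive because $0.28^2<4\times0.12\times0.35$. This completes the proof.\qed

\subsection{The case of equality}

\begin{prop}
A mergeable algorithm with finitely many states achieves equality in \eqref{Eq:Total} if and only if it is a bitmap, up to renaming the states and discarding a null set of hashed values.
\end{prop}

\begin{proof}
In a bitmap, each cell of positive length contributes $\zeta(2)$ to both sides.

Conversely, assume equality. A mergeable algorithm never returns to a state it has left, so $W(\infty)<\infty$. Call \emph{cells} the level sets of $x\mapsto Z(\{x\})$. Two values in the same cell act in the same way on every reachable state. Discard the null cells, and the cell where $Z(\{x\})=z_0$, whose values never cause a write. For $x$ in a remaining cell, let
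\[
S_x=\{x':Z(\{x,x'\})=Z(\{x'\})\}.
\]
This is a union of cells that contains $x$.

By Proposition \ref{Prop:Key}, $T_x$ is exponential. Its rate, read at $t=0$, is the length $|S_x|$. The first arrival time in $S_x$ has the same law as $T_x$ and is at least $T_x$, so the two are almost surely equal. Let $v_x=\psi_\nu(\lambda|S_x|)$, with $\nu=|\eta_\lambda\cap S_x|$, and let $v_x=0$ on the discarded cells. As in Section \ref{Sec:Proof}, $v_x=1$ on $A_x$ and $\|v_x\|_+^2=C_{A_x}(\lambda)$ for almost every $x$.

The first inequality in \eqref{Eq:Cap} is an equality for almost every $\lambda$. Fix such a $\lambda$ and take $F=\E[N_\lambda\mid Z_\lambda]$, which is bounded. Then
\[
I(\lambda)=\int_{E_\lambda}\E[v_xD_zF]\,dz
\le\Bigl(\int_{E_\lambda}\|D_zF\|_-^2dz\int_{E_\lambda}\|v_x\|_+^2dz\Bigr)^{1/2}=I(\lambda).
\]
Equality in Cauchy--Schwarz forces $\widehat F_2(z,z')=2\,\E[D_{z'}v_x]$ for almost all $z=(x,t)$ and $z'=(x',t')$. The left-hand side is symmetric, and the right-hand side is nonzero exactly when $x'\in S_x$. So $x'\in S_x$ implies $x\in S_{x'}$, and then $Z(\{x\})=Z(\{x,x'\})=Z(\{x'\})$.

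Thus $S_x$ is the cell of $x$, and $x$ causes a write exactly when its cell has not yet been hit. The state and the set of cells hit therefore determine each other.
\end{proof}

\section{Optimality of bitmaps}\label{Sec:Real}

From now on the number $\theta$ of distinct words is fixed, as in Problem \ref{Prob}. All asymptotic statements hold as $\eps\to0$ and $\eps^2n\to\infty$, at arbitrary relative speeds. Our main result is the following.

\begin{theo}[Optimal number of writes]\label{Th:Main}
\[
W_{\rm mer}(\eps,n)\sim\frac6{\pi^2}\,\frac{\ln(\eps^2n)}{\eps^2}.
\]
\end{theo}

\begin{proof}
Set $K=\lceil\sqrt{\ln(\eps^2n)}\,\rceil$, which tends to infinity.

\medskip\noindent\emph{Lower bound.}
Set $a=K/\eps^2$, $b=n/K$ and $\ell=\ln(b/a)\sim\ln(\eps^2n)$. Consider an $(\eps,n)$-accurate algorithm, mergeable or not. Truncating $\xi$ to $[0,n]$ preserves its accuracy. Run the algorithm in the Poisson model, with $\lambda\in[a,b]$. Since $\lambda\le n/2$,
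\[
|\xi-\lambda|\le|\xi-N_\lambda|\one_{N_\lambda\le n}+|N_\lambda-\lambda| .
\]
Consequently
\[
\E[(\xi-\lambda)^2]^{1/2}\le\eps\sqrt{\lambda^2+\lambda}+\sqrt\lambda\le\delta\lambda,
\qquad\delta=\eps\bigl(1+2/\sqrt K\bigr)\sim\eps .
\]
Let $g(\lambda)=\E[\xi(Z_\lambda)]$. Then $|g(\lambda)-\lambda|\le\delta\lambda$, and by \eqref{Eq:Fisher},
\[
\lambda g'(\lambda)=\Cov(\xi,N_\lambda)\le\delta\lambda\sqrt{I(\lambda)} .
\]
This is the Cram\'er--Rao inequality for biased estimators. An integration by parts controls the bias:
\[
\delta\int_a^b\sqrt{I(\lambda)}\,\frac{d\lambda}\lambda
\ge\Bigl[\frac{g(\lambda)}\lambda\Bigr]_a^b+\int_a^b\frac{g(\lambda)}{\lambda^2}\,d\lambda
\ge(1-\delta)\ell-2\delta .
\]
By Cauchy--Schwarz, uniformly over the algorithms,
\begin{equation}\label{Eq:Need}
\int_a^bI(\lambda)\,\frac{d\lambda}\lambda\ge(1-o(1))\,\frac{\ln(\eps^2n)}{\eps^2}.
\end{equation}
On $[a,b]$ we have $e^{-\lambda/n}\ge e^{-1/K}\to1$. For mergeable algorithms, the lower bound now follows from \eqref{Eq:Local}.

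\medskip\noindent\emph{Upper bound.}
We use a bitmap with geometric cells, together with two standard devices: exact counting for small $\theta$, and one Newton step for the likelihood from a rough estimate. Fix $\gamma>0$ and set
\[
m=\Bigl\lceil\frac{1+\gamma}{\zeta(2)\eps^2}\Bigr\rceil,\qquad k=\lceil m^{2/3}\rceil,\qquad w_i=\frac{e^{-i/m}}m\quad(i\ge1).
\]
Note that $\sum w_i\le1$. Split the binary digits of each hashed value to get two independent uniform variables $X',X''$. The memory contains:
\begin{enumerate}
\item the bitmap of the values $X'$, with cells of lengths $1-e^{-w_i}$;
\item the $k$ smallest values $X''$, the largest of which is denoted $X_{(k)}$;
\item the set of all hashed values while it has at most $Km$ elements, and a flag afterwards.
\end{enumerate}
This algorithm is mergeable. The bitmap causes at most $\sum_i\min(1,nw_i)$ writes on average, so
\[
W(n)\le m\Bigl(1+\ln\frac nm\Bigr)+k\Bigl(1+\ln\frac nk\Bigr)+Km+1\sim m\ln(\eps^2n).
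\]

If $\theta\le Km$, we return $\theta$. Otherwise, set $\lambda=\max(Km,k/X_{(k)})$ and $x_i=\lambda w_i$. Let $Y_i$ indicate that cell $i$ is empty. We return
\[
\xi=\lambda\Bigl(1+\frac\Psi V\Bigr),\qquad
\Psi=\sum_ic_i(e^{-x_i}-Y_i),\qquad c_i=\frac{x_i}{1-e^{-x_i}},\qquad V=\sum_ix_iG(x_i).
\]
For a nonnegative unimodal function $\varphi$, the sum $\sum_i\varphi(x_i)$ differs from $m\int_0^{\lambda/m}\varphi(x)\,dx/x$ by at most $2\sup\varphi$. Hence, uniformly in $\lambda\ge Km$ and $\rho>0$,
\begin{equation}\label{Eq:Riemann}
V\sim\zeta(2)m,\qquad\sum_ix_i^pe^{-\rho x_i}=\Oh(m\rho^{-p})\quad(p=1,2,3).
\end{equation}

Condition on $\lambda$, which is independent of the bitmap, and set $\rho=\theta/\lambda$ and $B=\max(1,1/\rho)$. The $Y_i$ have means $e^{-\rho x_i}$. They are negatively correlated, since $(1-s-s')^\theta\le(1-s)^\theta(1-s')^\theta$ for cells of lengths $s,s'$. Thus
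\[
\E[\Psi\mid\lambda]=\sum_ic_i(e^{-x_i}-e^{-\rho x_i}),
\qquad
\Var(\Psi\mid\lambda)\le\sum_ic_i^2e^{-\rho x_i}(1-e^{-\rho x_i}).
\]
Expand both sums around $\rho=1$, using $c_i\le1+x_i$ and \eqref{Eq:Riemann}:
\[
\E[\Psi\mid\lambda]=(\rho-1)V+\Oh\bigl(mB^3(\rho-1)^2\bigr),
\qquad
\Var(\Psi\mid\lambda)\le V+\Oh\bigl(mB^3|\rho-1|\bigr).
\]
Since $(\xi-\theta)/\theta=(\Psi-(\rho-1)V)/(\rho V)$, we obtain
\begin{equation}\label{Eq:Cond}
\frac{\E[(\xi-\theta)^2\mid\lambda]}{\theta^2}\le\frac1V+\Oh(B^8)\Bigl(\frac{|\rho-1|}m+(\rho-1)^4\Bigr).
\end{equation}

As $\theta>Km$, replacing $\rho$ with $\theta X_{(k)}/k$ can only increase $B$ and $|\rho-1|$. The variable $X_{(k)}$ is Beta$(k,\theta-k+1)$, so that $\E[X_{(k)}^{-16}]\le\theta^{16}/(k-16)^{16}$. It can also be written $\Gamma_k/\Gamma_{\theta+1}$, a ratio of partial sums of one exponential sequence. This ratio is independent of $\Gamma_{\theta+1}$, so $(\theta+1)X_{(k)}=\E[\Gamma_k\mid X_{(k)}]$. By Jensen's inequality,
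\[
\E\bigl[((\theta+1)X_{(k)}-k)^8\bigr]\le\E[(\Gamma_k-k)^8]=\Oh(k^4).
\]
Hence $\E[B^{16}]=\Oh(1)$ and $\E[(\rho-1)^8]=\Oh(k^{-4})$. By \eqref{Eq:Cond} and Cauchy--Schwarz, uniformly in $\theta>Km$,
\[
\frac{\E[(\xi-\theta)^2]}{\theta^2}\le\frac{1+o(1)}{\zeta(2)m}+\Oh\Bigl(\frac1{m\sqrt k}+\frac1{k^2}\Bigr)=\frac{1+o(1)}{1+\gamma}\,\eps^2 .
\]
The algorithm is therefore eventually $(\eps,n)$-accurate. Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{rem}
The lower bound also holds if $\tau$ and $\xi$ depend on a random seed, independent of $h$, and the algorithm is mergeable for each seed. Indeed \eqref{Eq:Local} can be averaged over the seed, and \eqref{Eq:Need} holds for the averaged information.
\end{rem}

\subsection{The case of order-dependent algorithms}

Without mergeability, the families $A_x$ are no longer defined. An argument like the one that gave $C_1$ still applies, and it gives the right constant.

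\begin{theo}
\[
W_{\rm all}(\eps,n)\sim\frac12\,\frac{\ln(\eps^2n)}{\eps^2},
\qquad\text{and hence}\qquad
\frac{W_{\rm mer}(\eps,n)}{W_{\rm all}(\eps,n)}\longrightarrow\frac{12}{\pi^2}.
\]
\end{theo}

\begin{proof}
The upper bound is given by the estimator of \cite{Co,Ti}. Keep the $k$ smallest values and a counter. At each write, add $1/P$ to the counter, where $P$ is the $k$-th smallest value just before the write ($P=1$ if the list is not full). Repeated words have no effect. Each new word adds $1$ in conditional mean, with conditional variance $1/P-1$. The counter is therefore unbiased, with variance
\[
\sum_{i=k}^{\theta-1}\Bigl(\frac i{k-1}-1\Bigr)\le\frac{\theta^2}{2(k-1)} .
\]
Take $k=1+\lceil1/(2\eps^2)\rceil$, and note that $W(n)\le k(1+\ln(n/k))$.

For the lower bound, run any $(\eps,n)$-accurate algorithm in the Poisson model. Then $(Z_t)$ is a Markov jump process with bounded generator $\Lambda f(z)=\int_0^1f(\tau(z,x))\,dx-f(z)$. Let $X$ be uniform and independent of the process, and let $s(t)=\P(\tau(Z_t,X)\ne Z_t)$. For bounded $f$ and $t\le\lambda$, set
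\[
f_t=e^{(\lambda-t)\Lambda}f,\qquad R_t=f_t(\tau(Z_t,X))-f_t(Z_t).
\]
The process $f_t(Z_t)$ is a martingale, and $\Lambda$ commutes with its semigroup. Thus
\[
\Var(f(Z_\lambda))=\int_0^\lambda\E[R_t^2]\,dt,
\qquad
\E[R_t]=\frac d{d\lambda}\E[f(Z_\lambda)]=\frac{\Cov(f(Z_\lambda),N_\lambda)}\lambda .
\]
Since $R_t=0$ unless $X$ causes a write, $|\E[R_t]|\le\sqrt{s(t)\E[R_t^2]}$. Multiply by $t$, integrate over $[0,\lambda]$ and apply Cauchy--Schwarz. By \eqref{Eq:Fisher},
\[
I(\lambda)\le\frac4{\lambda^2}\int_0^\lambda t^2s(t)\,dt .
\]
With $b=n/K$ as before, Fubini's theorem gives
\[
\int_0^bI(\lambda)\,\frac{d\lambda}\lambda\le2\int_0^bs(t)\,dt=2\,\E[W(N_b)]\le2W(n)+2\,\E[(N_b-n)_+].
\]
The last term is bounded because $b\le n/2$. We conclude with \eqref{Eq:Need}.
\end{proof}

\end{document}
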